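# Secure Communication When Most of the Entanglement Is Stolen

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure communication with unreliable entanglement assistance is extended to partial interception. The receiver's resource is sent as $k$ shares, the eavesdropper steals a subset unknown to the sender, and the message must remain secret even if she steals them all. If only a fraction $\lambda\le\frac12$ of the shares is promised to arrive, then no-cloning prevents error correction of the resource, and time division retains a fraction $\lambda$ of the assisted secrecy capacity. We show that much more can survive. For an explicit family of wiretap channels with zero unassisted secrecy capacity, indexed by a dimension $d$ and a multiple $T$ of $k$, the secrecy capacity tends to $\log(1+\lambda T)$ as $d\to\infty$, compared with $\log(1+T)$ when all shares arrive. For each fixed $\lambda$, the retained fraction can thus be arbitrarily close to one. In a second family, the eavesdropper receives the entire channel environment, the unassisted capacity is arbitrarily small, and one share retains at least nearly half. In contrast, for degradable channels we derive a single-letter capacity region, in which a promise of $\lambda\le\frac12$ gives no advantage. For any fixed channel with classical outputs, the advantage vanishes as $\lambda\to0$.

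## I. Introduction

Physical-layer security hides a message by exploiting the difference between the channels seen by the legitimate receiver, Bob, and by an eavesdropper, Eve [1], [2]. Entanglement between Bob and the sender, Alice, can increase the secrecy rate, even if Eve is granted access to Bob's part of it [3]. That part must first travel to Bob, however, and it may never arrive.

Pereg, Deppe, and Boche [4] proposed to handle such failures without feedback, by letting the decoded rate depend on whether the resource is present. Lederman and Pereg [5] added secrecy against an eavesdropper who may intercept the resource. They obtained an achievable region for general channels and a multi-letter formula for degraded channels, and later considered semantic security [6]. In their model the resource has a single destination: it reaches either Bob or Eve in its entirety.

A sender who fears interception would naturally use several routes. In this paper, we let Alice distribute $k$ shares, of which Eve steals some. We ask how much of the benefit of entanglement survives if Bob receives only a fraction $\lambda$ of the shares, and Alice does not know which ones.

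For $\lambda>\frac12$, quantum secret sharing [7] protects the resource completely. For $\lambda\le\frac12$, two disjoint sets of shares must each be able to help Bob, and monogamy of entanglement intervenes. Alice can still obtain a fraction $\lambda$ of the assisted capacity by devoting a separate time slot to each share. If a channel has no secrecy capacity of its own, one might expect this to be essentially the best possible.

We show that this expectation is wrong. We construct channels with zero unassisted secrecy capacity for which partial interception costs at most $\log(1/\lambda)$ *bits* in the limit of large dimension, while the assisted capacity is arbitrarily large. A converse determines the limiting capacity exactly. A related construction applies when Eve holds the whole environment. We also identify two classes in which redundancy is ineffective. For degradable channels, we find the entire capacity region; at $k=1$, this single-letterizes the formula of [5] for that class. For a fixed channel with classical outputs, the gain disappears as $\lambda\to0$.

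Section II presents the model, and Section III reviews related work. The results are stated in Section IV and proved in Sections V–VIII. Section IX concludes, and the Appendix proves a coding lemma.

## II. Definitions

### A. Basic Definitions

All systems are finite-dimensional, and logarithms are in base 2. We write $[k]=\{1,\dots,k\}$, $G_S=(G_j)_{j\in S}$, and $G=G_{[k]}$. Entropy, mutual information, and relative entropy are denoted by $H$, $I$, and $D$. Inverses are taken on the support.

Define the conditional collision quantity
$$\Gamma(A|K)_\rho=\big\|\rho_K^{-1/4}\rho_{AK}\,\rho_K^{-1/4}\big\|_2^2 .$$
Since the sandwiched Rényi divergence is monotone in its order [8],
$$-H(A|K)\le\log\Gamma(A|K). \tag{1}$$
It follows from the definition that
$$\rho_{AK}\le c\,\mathbb 1_A\otimes\rho_K\quad\Longrightarrow\quad\Gamma(A|K)\le c. \tag{2}$$
The hypothesis always holds with $c=\min(\dim A,\dim K)$. This follows from the Schmidt decomposition for pure states, and then by linearity.

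The Alicki–Fannes–Winter (AFW) inequality [9] states that if $\frac12\|\rho-\sigma\|_1\le\tau$ and $\dim A=\nu$, then $|H(A|K)_\rho-H(A|K)_\sigma|\le g_\nu(\tau)$, where
$$g_\nu(\tau)=2\tau\log\nu+(1+\tau)\,h_2\!\left(\tfrac{\tau}{1+\tau}\right)$$
and $h_2$ is the binary entropy.

### B. Wiretap Channel

A memoryless wiretap channel is a CPTP map $\mathcal N_{A\to BE}$, with marginals $\mathcal L_{A\to B}$ and $\overline{\mathcal L}_{A\to E}$. It is *isometric* if it is conjugation by an isometry, so that Eve holds the entire environment of $\mathcal L$. It is *degraded* if $\overline{\mathcal L}=\mathcal P\circ\mathcal L$ for some channel $\mathcal P$. It is *degradable* if it is both isometric and degraded.

### C. Coding with Partial Interception

Before communication, Alice sends out shares $G_1,\dots,G_k$. Bob receives $G_S$ and Eve takes the rest. Bob learns $S$ through heralding, whereas Alice does not.

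**Definition 1.** A code of length $n$ with $k$ shares consists of the following:

- a message $M$, which is a uniformly random bit string;
- for each $S\subseteq[k]$, a set $\mathcal J_S$ of bit positions, with $\mathcal J_S\subseteq\mathcal J_{S'}$ whenever $S\subseteq S'$;
- a pure state $\Psi_{G_AG_1\cdots G_k}$ of arbitrary finite dimension, independent of $M$;
- encoding channels $\mathcal F^{(m)}_{G_A\to A^n}$;
- for each $S$, a POVM on $B^nG_S$ that estimates the bits of $M$ in $\mathcal J_S$.

The code has error $\epsilon$ if every decoder has average error probability at most $\epsilon$. It has leakage $\delta$ if
$$I(M;E^nG_1\cdots G_k)\le\delta .$$
Thus, as in [5], all of the information must stay secret even if Eve obtains the whole resource.

A *rate profile* is a nonnegative function $R(S)$ that is nondecreasing under inclusion. It is achievable if, for all $\epsilon,\delta>0$ and all large $n$, there is a code with error $\epsilon$, leakage $\delta$, and $|\mathcal J_S|\ge nR(S)$ for every $S$. The capacity region $\mathcal C_k(\mathcal N)$ is the closure of the set of achievable profiles.

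For $1\le s\le k$, put $\lambda=s/k$. The *threshold capacity* $C_{s,k}(\mathcal N)$ is the supremum of all $r$ such that the profile equal to $r$ for $|S|\ge s$, and to zero otherwise, is achievable. We write $C_{\text{S-EA}}=C_{1,1}$ for the secrecy capacity when the whole resource arrives, and $C_{\text S}$ for the unassisted secrecy capacity.

*Remark 1.* For $k=1$, this is the model of [5], with guaranteed rate $R=R(\emptyset)$ and excess rate $R'=R(\{1\})-R(\emptyset)$.

Our converse proofs begin with two facts. Alice's encoding does not affect the marginal of $G$, so $I(M;G)=0$. Hence, by Fano's inequality,
$$(1-\epsilon)\,nR(S)-1\le I(M;B^n|G_S),\qquad I(M;E^n|G_S)\le\delta. \tag{3}$$

## III. Previous Work

### A. No Assistance

**Theorem 1** (see [1], [2]). The unassisted secrecy capacity is
$$C_{\text S}(\mathcal N)=\lim_{n\to\infty}\tfrac1n\max\,[I(X;B^n)-I(X;E^n)],$$
where $X$ labels an ensemble of states on $A^n$. In particular, $C_{\text S}\ge I(X;B)-I(X;E)$ for every single-use ensemble.

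**Theorem 2** (see [2], [10]–[12]). Let $\mathcal N$ be degradable. Then $C_{\text S}=\max_{\rho_A}[H(B)-H(E)]$, and $H(B^n)-H(E^n)\le nC_{\text S}$ for every input state. Furthermore, qubits can be sent over $\mathcal L$ at any rate below $C_{\text S}$, with a diamond-norm error that is exponentially small in $n$.

### B. Assistance Under Interception

Qi, Sharma, and Wilde [3] showed that $I(G;B)-I(G;E)$ is an achievable assisted secrecy rate for every input $\varphi_{GA}$, and that its supremum is the capacity for degraded channels. Lederman and Pereg [5] superimposed a guaranteed message on such a code, and left single-letterization open even for degraded channels. For the amplitude damping channel, the achievable region computed in [6] has a disconnected boundary, and the convexity of the capacity region was left open.

### C. Losing Half of the Resource or More

Two receivers cannot both have a dense coding advantage over a noiseless channel [13]. Sun and Jafar [14] studied quantum storage in which both the storage systems and the assisting shares are subject to erasures. In their setting, assistance is useless if at most half of the shares survive. Ahmed and Smith [15] established a distributed form of monogamy. They deduced that an erasure channel with erasure probability at least $\frac12$ cannot simulate a less noisy one.

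On the positive side, a half-erasure helper can greatly increase a small private capacity [16], [17]. Zhu and Wang [18] activated a channel of zero private capacity using a helper with any erasure probability $\frac12\le p<1$; see also [19], [20]. The rates proved in [18], [20] are of order $(1-p)^2$. Cubitt et al. [21] used repeated shield systems to make the activation of *quantum* capacity resistant to erasures, for channels that already transmit private information.

We are not aware of an earlier channel without secrecy capacity for which every small fraction of the resource provides nearly the full assisted capacity.

## IV. Results

We first record what standard techniques give.

**Lemma 3.** For every wiretap channel,
$$\max\{C_{\text S},\ \lambda C_{\text{S-EA}}\}\le C_{s,k}\le C_{\text{S-EA}},$$
and $C_{s,k}=C_{\text{S-EA}}$ if $\lambda>\frac12$.

*Proof.* Merging the shares gives the upper bound, and ignoring them gives $C_{\text S}$.

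To obtain $\lambda C_{\text{S-EA}}$, expand $s$ message symbols into $k$ symbols by a Reed–Solomon code. Send the $j$th symbol, which is uniform, using an independent assisted code whose resource is $G_j$. Eve's systems in the $k$ blocks are independent given the symbols, so the leakage is at most $k\delta$.

If $2s>k$, encode Bob's resource by an $s$-out-of-$k$ quantum threshold scheme [7]. By data processing, this does not increase the leakage. ∎

### A. A Logarithmic Penalty for Interception

Let $\mathrm{Sym}^t$ be the symmetric subspace of $(\mathbb C^d)^{\otimes t}$, with projector $\Pi_t$ and dimension $D_t=\binom{d+t-1}{t}$. We call the tensor factors *particles*. For a unit vector $|\psi\rangle\in\mathbb C^d$, write $\psi=|\psi\rangle\langle\psi|$, and let $\bar\psi$ be its complex conjugate. Recall that $\int\psi^{\otimes t}d\psi=\Pi_t/D_t$ under the uniform measure.

Define a wiretap channel with input space $\mathrm{Sym}^T$ by
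$$\mathcal N_{d,T}(\rho)=D_T\int \mathrm{Tr}\big(\rho\,\psi^{\otimes T}\big)\ \bar\psi_B\otimes\psi_E\ d\psi .$$
The channel measures the $T$ input particles, gives Eve one copy of the estimated state, and gives Bob its conjugate. For $d=2$, Bob's channel is the universal NOT gate [22], up to a unitary. Our main result is the following.

**Theorem 4.** Let $d\ge2$, and let $T$ be a positive multiple of $k$. Put $t=\lambda T$ if $\lambda\le\frac12$, and $t=T$ otherwise. Then $C_{\text S}(\mathcal N_{d,T})=0$, and
$$\log(1+t)-\frac Td\log(ed^2)\ \le\ C_{s,k}(\mathcal N_{d,T})\ \le\ \log\Big(1+t+\frac{T^2}{d}\Big).$$
The upper bound holds even without the secrecy requirement. In particular,
$$\lim_{d\to\infty}C_{s,k}(\mathcal N_{d,T})=\begin{cases}\log(1+\lambda T),&\lambda\le\frac12,\\ \log(1+T),&\lambda>\frac12.\end{cases}$$

The proof is given in Section V. For fixed $s$ and $k$, taking $T$ large and then $d$ large makes $C_{s,k}/C_{\text{S-EA}}$ arbitrarily close to 1.

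For example, let $T=2^{10}$ and $d=2^{24}$. Then $C_{\text{S-EA}}$ is about 10 bits. With any one share out of eight, time division gives about 1.25 bits, whereas $C_{1,8}>7$.

*Remark 2.* The lower bound has an unentangled variant. Let Alice choose $\psi$ as a classical input from a finite weighted $(T+1)$-design, and let Bob receive $\psi$ and Eve $\bar\psi$. Take the shares to be copies of $\psi$. The arguments of Sections V-A and V-B depend only on conjugation and on moments of order $T+1$. Hence this channel also has $C_{\text S}=0$ and satisfies the lower bound of Theorem 4. We do not claim the upper bound for it. Activation by separable inputs is also studied in [23].

### B. Eve Holds the Environment

The channel $\mathcal N_{d,T}$ does not reveal its measurement outcome to Eve. A rate independent of $k$ is also possible when nothing in the environment is withheld from her.

**Theorem 5.** For all integers $k\ge1$ and $q\ge2$, and every $\epsilon>0$, there is an isometric wiretap channel with
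$$C_{\text S}\le\epsilon,\qquad C_{1,k}\ge\log q-1,\qquad C_{\text{S-EA}}\le2\log q+\log(k+2).$$
The first bound holds even for the unassisted capacity without secrecy.

The proof is given in Section VI. For fixed $k$ and large $q$, any single share retains at least a fraction $\frac12-o(1)$ of the assisted capacity.

### C. Degradable Channels

**Theorem 6.** Let $\mathcal N$ be degradable. Then $\mathcal C_k(\mathcal N)$ consists of all rate profiles such that
$$R(S)+R([k]\setminus S)\le2C_{\text S}(\mathcal N)\qquad\text{for all }S\subseteq[k].$$
Consequently, $C_{s,k}=C_{\text S}$ for $\lambda\le\frac12$, and $C_{s,k}=2C_{\text S}$ for $\lambda>\frac12$.

The proof is given in Section VII.

*Remark 3.* For $k=1$, the capacity region of [5] is the triangle $2R+R'\le2C_{\text S}$. Time division is therefore optimal for every degradable channel. This includes amplitude damping with damping parameter at most $\frac12$, when Eve holds the environment. The disconnected boundary in [6] is a feature of the ensembles evaluated there, and the capacity region under the criteria of [5] does not have it.

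### D. Classical Outputs

**Theorem 7.** Suppose that both outputs of $\mathcal N$ are classical, with alphabets $\mathcal Y$ and $\mathcal Z$. The input may be quantum. Let $\nu=|\mathcal Y||\mathcal Z|\ge2$, let $\ell\ge2$ be an integer, and put $\eta=2(\log\nu)/\ell$. If $\lambda\le\ell^{-\ell}$, then
$$C_{s,k}(\mathcal N)\le C_{\text S}(\mathcal N)+\eta+2g_\nu(\nu\sqrt\eta).$$
In particular, $C_{s,k}\to C_{\text S}$ as $\lambda\to0$.

The proof is given in Section VIII.

## V. Proof of Theorem 4

Let $P$ denote the first particle of $A$. For an operator $X$ on $\mathrm{Sym}^T$, let $X_P$ be its partial trace over the other particles.

### A. Zero Unassisted Capacity

We have $D_{T+1}/D_T=(d+T)/(T+1)$, and
$$\Pi_{T+1}=\frac1{T+1}\Big(\mathbb 1+\sum_{j=1}^T\mathrm{SWAP}_{j,T+1}\Big)(\Pi_T\otimes\mathbb 1).$$
The marginal channels are therefore
$$\overline{\mathcal L}(X)=\frac{\mathrm{Tr}(X)\,\mathbb 1+TX_P}{d+T},\qquad \mathcal L(X)=\overline{\mathcal L}(X)^{\top}. \tag{4}$$
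For every input to $n$ channel uses, Bob's state is the transpose of Eve's, and so they have equal entropy. Thus $I(X;B^n)=I(X;E^n)$ for every ensemble, and $C_{\text S}=0$ by Theorem 1. This use of transposition follows [24], [18].

### B. Achievability

The following extension of the bound in [3] is proved in the Appendix.

**Lemma 8.** For every wiretap channel and every input state $\varphi_{AG_1\cdots G_k}$,
$$C_{s,k}\ge\min_{|S|=s}I(G_S;B)-I(G;E).$$

By Lemma 3, the case $\lambda>\frac12$ reduces to $s=k=1$. We may therefore assume $t=\lambda T$ from now on.

Let $\varphi_{AG}$ be the maximally entangled state proportional to $(\Pi_T\otimes\mathbb 1)\big(\sum_a|a\rangle|a\rangle\big)^{\otimes T}$. Assign $T/k$ particles of $G$ to each share. The measurement outcome $\psi$ leaves $G$ in the state $\bar\psi^{\otimes T}$. Hence, for $|S|=s$,
$$\omega_{BG_S}=\int\bar\psi^{\otimes(t+1)}d\psi=\frac{\Pi_{t+1}}{D_{t+1}},$$
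and
$$I(G_S;B)=\log\frac{dD_t}{D_{t+1}}=\log\frac{d(t+1)}{d+t}\ge\log(1+t)-\frac Td\log e .$$

By (4), Eve's joint state is
$$\omega_{EG}=\frac d{d+T}\cdot\frac{\mathbb 1}{d}\otimes\varphi_G+\frac T{d+T}\,\varphi_{PG}.$$
Both components have marginals $\mathbb 1/d$ and $\varphi_G$. By convexity of the relative entropy,
$$I(G;E)\le\frac T{d+T}\,I(G;P)_\varphi\le\frac Td\log d^2 .$$
Lemma 8 now gives the lower bound.

### C. Three Lemmas

The first lemma expresses Bob's collision quantity in terms of single input particles.

**Lemma 9.** Apply $\mathcal L^{\otimes n}$ to a state $\rho_{A^nK}$. For $\mathcal I\subseteq[n]$, let $P_{\mathcal I}$ consist of the first particles of the inputs $A_i$, $i\in\mathcal I$. Then
$$d^n\,\Gamma(B^n|K)\le\sum_{\mathcal I\subseteq[n]}\Big(\frac{T^2}d\Big)^{|\mathcal I|}\Gamma(P_{\mathcal I}|K),$$
where the term with $\mathcal I=\emptyset$ equals 1.

*Proof.* By (4), for all operators $X$ and $Y$,
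$$d\,\mathrm{Tr}[\mathcal L(X)^\dagger\mathcal L(Y)]=\alpha\,\overline{\mathrm{Tr}X}\,\mathrm{Tr}Y+\beta\,\mathrm{Tr}[X_P^\dagger Y_P],$$
where
$$\alpha=\frac{d(d+2T)}{(d+T)^2}\le1,\qquad\beta=\frac{dT^2}{(d+T)^2}\le\frac{T^2}d .$$
Take the tensor product of $n$ copies of this identity of sesquilinear forms with the Hilbert–Schmidt form on $K$. Evaluating it at $\rho_K^{-1/4}\rho\,\rho_K^{-1/4}$ gives
$$d^n\Gamma(B^n|K)=\sum_{\mathcal I}\alpha^{n-|\mathcal I|}\beta^{|\mathcal I|}\Gamma(P_{\mathcal I}|K).\qquad∎$$

The second lemma limits the entanglement of one particle among $T$ symmetric ones.

**Lemma 10.** If $A$ has Hilbert space $\mathrm{Sym}^T$, then every state $\rho_{AK}$ satisfies
$$\rho_{PK}\le c_T\,\mathbb 1_P\otimes\rho_K,\qquad c_T=1+\frac{d-1}T .$$

*Proof.* It suffices to show that $X\mapsto c_T\mathrm{Tr}(X)\mathbb 1-X_P$ is completely positive. Let $\{|e_i\rangle\}$ be an orthonormal basis of $\mathrm{Sym}^T$. The Choi operator of this map is $c_T\mathbb 1-J$, where $J$ is the marginal of the vector $\sum_i|i\rangle|e_i\rangle$ on the reference and $P$.

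The nonzero spectrum of $J$ equals that of the complementary marginal,
$$\mathrm{Tr}_P\,\Pi_T=\frac{D_T}{D_{T-1}}\Pi_{T-1}=c_T\Pi_{T-1}.$$
Hence $J\le c_T\mathbb 1$. ∎

The third lemma is a distributed monogamy inequality, in the spirit of [15]. We need it for the collision quantity, and with a constant $c$ that may be far below the dimension of $P$. Its first step is a form of the operator inequality of Lin, Kim, and Hsieh [25]. Its second step adapts Lovász's eigenvalue proof of the Erdős–Ko–Rado theorem [26].

**Lemma 11.** Suppose that $\rho_{PG}\le c\,\mathbb 1_P\otimes\rho_G$ and $\lambda=s/k\le\frac12$. If $S$ is a uniformly random $s$-subset of $[k]$, then
$$\mathbb E\,\Gamma(P|G_S)\le1-\lambda+\lambda c .$$

*Proof.* Let $L_S=\rho_{G_S}^{-1/2}\rho_{PG_S}\rho_{G_S}^{-1/2}$, extended by the identity to all other systems. Then
$$0\le L_S\le c\mathbb 1,\qquad \mathrm{Tr}_PL_S\le\mathbb 1,\qquad\gamma_S:=\Gamma(P|G_S)=\mathrm{Tr}(\rho L_S).$$

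*Step 1: disjoint sets.* We claim that $\|L_S^{1/2}L_{S'}^{1/2}\|\le1$ if $S\cap S'=\emptyset$. Expand in a basis of $P$:
$$L_S^{1/2}=\sum_{a,b}|a\rangle\langle b|\otimes X_{ab},\qquad L_{S'}^{1/2}=\sum_{a,b}|a\rangle\langle b|\otimes Y_{ab}.$$
The $X$'s commute with the $Y$'s, as they act on different shares. Furthermore,
$$\sum_{a,b} X_{ab}^\dagger X_{ab}=\mathrm{Tr}_PL_S\le\mathbb 1,\qquad\sum_{a,b} Y_{ab}Y_{ab}^\dagger=\mathrm{Tr}_PL_{S'}\le\mathbb 1 .$$
For vectors $x=\sum_a|a\rangle\otimes x_a$ and $y=\sum_a|a\rangle\otimes y_a$, commutation and the Cauchy–Schwarz inequality give
$$\big|\langle x,L_S^{1/2}L_{S'}^{1/2}y\rangle\big|=\Big|\sum_{a,b,a'}\langle Y_{ba'}^\dagger x_a,\,X_{ab}\,y_{a'}\rangle\Big|\le\|x\|\,\|y\| .$$

*Step 2: averaging.* Let $v$ purify $\rho$, and put $u_S=L_Sv$, $\bar u=\mathbb Eu_S$, and $\gamma=\mathbb E\gamma_S$. Then $\gamma=\langle v,\bar u\rangle\le\|\bar u\|$ and $\|u_S\|^2\le c\gamma_S$. For disjoint sets, Step 1 gives
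$$|\langle u_S,u_{S'}\rangle|\le\sqrt{\gamma_S\gamma_{S'}}\le\tfrac12(\gamma_S+\gamma_{S'}).$$

Let $(S,S')$ be a uniformly random pair of disjoint $s$-subsets, that is, a random edge of the Kneser graph. The least eigenvalue of its normalized adjacency matrix is $-s/(k-s)=-\lambda/(1-\lambda)$ [26]. Applying this to $u_S-\bar u$,
$$\mathbb E\langle u_S,u_{S'}\rangle\ge\|\bar u\|^2-\frac\lambda{1-\lambda}\big(\mathbb E\|u_S\|^2-\|\bar u\|^2\big).$$
After rearranging,
$$\gamma^2\le\|\bar u\|^2\le\lambda\,\mathbb E\|u_S\|^2+(1-\lambda)\,\mathbb E\langle u_S,u_{S'}\rangle\le(\lambda c+1-\lambda)\gamma .\qquad∎$$

### D. Converse

Consider any input state $\rho_{AG}$ for one channel use. If $\lambda\le\frac12$, Lemmas 10 and 11 give
$$\mathbb E\,\Gamma(P|G_S)\le1+\frac{\lambda(d-1)}T .$$
For $s=k=1$, the same bound follows from Lemma 10 and (2). By (1), Jensen's inequality, and Lemma 9 with $n=1$,
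$$\mathbb E\,[\log d-H(B|G_S)]\le\log\Big(1+\frac{T^2}d+\lambda T\Big). \tag{5}$$

Now take a code with $R(S)=r$ for $|S|=s$. The channel $\mathcal L$ is entanglement breaking, so it can be realized by a measurement with finitely many outcomes $W$, followed by a preparation. By (3), the chain rule, and data processing,
$$(1-\epsilon)nr-1\le n\log d-H(B^n|G_SM)\le\sum_{i=1}^n\big[\log d-H(B_i|G_SMW^{i-1})\big].$$
Given $(M,W^{i-1})$, the state of $A_iG$ does not depend on $S$. We may therefore average over $S$ and apply (5) to each conditional state. Letting $n\to\infty$ and $\epsilon\to0$ gives $r\le\log(1+t+T^2/d)$. The leakage constraint was not used. ∎

## VI. Proof of Theorem 5

### A. The Channel

Put $t=q^2$ and $T=(k+1)t$, take $d\ge T^2$, and let $\mathcal L$ be as in (4). The input consists of a $q$-dimensional system $Q$ and $q^2$ slots, each with Hilbert space $\mathrm{Sym}^T$.

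The channel draws $\kappa\in[q^2]$ uniformly. It applies the $\kappa$th Heisenberg–Weyl operator to $Q$, producing $Q'$. It applies $\mathcal L$ to slot $\kappa$, producing $B$, and traces out the other slots. Bob receives $Q'B$ but is not told $\kappa$. Eve receives the environment $E$ of a Stinespring dilation.

### B. Upper Bounds

Let $K$ be Bob's resource, which is trivial in the unassisted case. For each message, the random Weyl operators make $Q'^n$ maximally mixed and independent of $K$. Therefore,
$$I(M;Q'^nB^n|K)\le n\log d-H(B^n|Q'^nKM)\le n\log d-H(B^n|Q'^nKM\kappa^n).$$
Given $(M,\kappa^n)$, the system $B^n$ is an output of $\mathcal L^{\otimes n}$, with side system $K'=Q'^nK$. We can thus bound the right-hand side using (1) and Lemma 9.

Without assistance, $\dim K'=q^n$. By (2), for every $\theta\in[0,1]$,
$$\Gamma(P_{\mathcal I}|K')\le\min\{d^{|\mathcal I|},q^n\}\le d^{(1-\theta)|\mathcal I|}q^{\theta n}.$$
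Summing over $\mathcal I$ bounds the unassisted capacity by $\theta\log q+\log(1+T^2d^{-\theta})$. With $\theta=(\log d)^{-1/2}$, this is below $\epsilon$ for large $d$.

With assistance, we apply Lemma 10 to one input at a time and obtain $\Gamma(P_{\mathcal I}|K')\le c_T^{|\mathcal I|}$. Hence
$$C_{\text{S-EA}}\le\log\Big(1+\frac{c_TT^2}d\Big)\le\log(T+2)\le2\log q+\log(k+2).$$

### C. Achievability

Alice feeds each slot with half of the maximally entangled state of Section V-B. She divides each other half into $k+1$ groups of $t$ particles. Let $G_j$ consist of the $j$th groups of all slots, for $j=0,\dots,k$. She distributes $G_1,\dots,G_k$ and *keeps* $G_0$. On $Q$, she inputs a basis state $|x\rangle$.

This defines a memoryless wiretap channel with classical input $x$ and outputs $Q'BG_j$ and $EG_1\cdots G_k$. By symmetry, Bob's marginal is the same for every $j$, including $j=0$. A single wiretap code therefore serves all shares. For uniform $X$, Theorem 1 gives
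$$C_{1,k}\ge I(X;Q'BG_0)-I(X;EG_1\cdots G_k).$$
Given $x$, the two systems on the right are jointly pure, so their conditional entropies cancel. The rate thus equals $H(Q'BG_0)-H(FQ'BG_0)$, where $F$ is maximally entangled with $Q$.

Different values of $\kappa$ put $FQ'$ in orthogonal maximally entangled states. Hence $H(FQ'BG_0)=H(\kappa BG_0)$ and $H(Q'BG_0)=\log q+H(BG_0)$. It follows that
$$C_{1,k}\ge\log q-H(\kappa|BG_0).$$

Let $\tau_\kappa$ be the state of $BG_0$ given $\kappa$, and let $\bar\tau$ be the average state. Consider the test $\Pi_{t+1}$ on $B$ and the group from slot $\kappa$. The state $\tau_\kappa$ passes with certainty. In any other $\tau_{\kappa'}$, these two systems are independent, and the test passes with probability
$$\frac{D_{t+1}}{dD_t}=\frac{d+t}{d(t+1)}\le\frac1t,$$
since $d\ge t^2$. Thus $\bar\tau$ passes with probability at most $2/q^2$. By data processing, $D(\tau_\kappa\|\bar\tau)\ge\log(q^2/2)$. Averaging over $\kappa$ gives $H(\kappa|BG_0)\le1$. ∎

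## VII. Proof of Theorem 6

Write $S^c=[k]\setminus S$.

### A. Converse

Define $\Delta(K)=H(B^nK)-H(E^nK)$. Since the channel is degraded,
$$\Delta(K)-\Delta(KK')=I(K';B^n|K)-I(K';E^n|K)\ge0. \tag{6}$$
By (3), (6), and Theorem 2,
$$(1-\epsilon)nR(S)-1-\delta\le\Delta(G_S)-\Delta(G_SM)\le nC_{\text S}-\Delta(G_SM). \tag{7}$$

Fix a message $m$, and let $F$ purify the corresponding state of $A^nG$. As the channel is isometric, the state of $B^nE^nGF$ is pure. In this state, (6) gives
$$\Delta(G_S)=-\Delta(G_{S^c}F)\ge-\Delta(G_{S^c}).$$
Averaging over $m$ yields $\Delta(G_SM)+\Delta(G_{S^c}M)\ge0$. Adding (7) for $S$ and for $S^c$ proves the converse.

### B. Achievability

*1) One noiseless qubit.* Let $\mathcal A$ be an upward-closed family of subsets of $[k]$. We use a coherent version of the secret sharing scheme of [27]; see [28] for this general method. Introduce a bit $r_U$ for each set $U\notin\mathcal A$, and put
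$$|\Omega\rangle\propto\sum_r\Big|\bigoplus_Ur_U\Big\rangle_Q\otimes\bigotimes_{j=1}^k\big|(r_U)_{U\not\ni j}\big\rangle_{G_j}.$$
Alice encodes two bits $a,b$ by applying the Pauli operator $\mathsf X^a\mathsf Z^b$ to $Q$, and sends $Q$.

If $S\in\mathcal A$, then $S\not\subseteq U$ for every $U\notin\mathcal A$. Hence $G_S$ contains a copy of each $r_U$. Applying $\mathsf Z$ to $Q$ and to one such copy of each $r_U$ stabilizes $|\Omega\rangle$. Measuring this operator reveals $a$.

If $S^c\notin\mathcal A$, then all copies of $r_{S^c}$ lie in $G_S$. Applying $\mathsf X$ to them and to $Q$ stabilizes $|\Omega\rangle$. Measuring this operator reveals $b$.

Both outcomes are deterministic, so Bob learns both bits when both conditions hold. Both conditions are preserved when $S$ grows.

*2) Rate allocation.* Assume $C_{\text S}>0$, and let $R$ satisfy the stated inequalities. Take $N$ qubits, and use the family $\mathcal A_i=\{S:R(S)\ge iC_{\text S}/N\}$ for the $i$th qubit. The number of bits decoded with $G_S$ is at least
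$$\frac N{C_{\text S}}\Big(\min\{R(S),C_{\text S}\}+[C_{\text S}-R(S^c)]_+\Big)-1\ \ge\ \frac N{C_{\text S}}R(S)-1,$$
where $[x]_+=\max(x,0)$. The inequality holds because $C_{\text S}-R(S^c)\ge R(S)-C_{\text S}$.

*3) Transmission and secrecy.* For small $\eta>0$, send $N=\lfloor n(C_{\text S}-\eta)\rfloor$ qubits using the quantum code of Theorem 2. The error is exponentially small. By the information–disturbance theorem [29], the channel from these qubits to $E^n$ is exponentially close in diamond norm to a constant channel.

Since $M$ is independent of $G$, the state of $ME^nG$ is then exponentially close to one in which $M$ is independent of $E^nG$. The message has $2N=O(n)$ bits, so the leakage vanishes by the AFW inequality. Letting $\eta\to0$ completes the proof. ∎

## VIII. Proof of Theorem 7

### A. Reduction to One Channel Use

Consider a code of threshold rate $r$. Denote the outputs by $Y^n$ and $Z^n$. Choose $i\in[n]$ uniformly, and set
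$$V=(i,Y^{i-1},Z_{i+1}^n),\qquad O=(Y,Z)=(Y_i,Z_i),\qquad f(K)=H(Y|K)-H(Z|K).$$
As in the unassisted converse for classical outputs [30], telescoping the terms $I(M;Y^iZ_{i+1}^n|G_S)$ gives
$$I(M;Y^n|G_S)-I(M;Z^n|G_S)=n\,[f(VG_S)-f(VMG_S)].$$
By (3), for every $S$ with $|S|\ge s$,
$$(1-\epsilon)r-\frac{1+\delta}n\le f(VG_S)-f(VMG_S). \tag{8}$$
We will replace $G_S$ by classical variables, using
$$|f(K)-f(KK')|=|I(Y;K'|K)-I(Z;K'|K)|\le I(O;K'|K). \tag{9}$$

### B. Choosing the Shares

Place $\ell^\ell$ disjoint $s$-subsets at the leaves of a complete $\ell$-ary tree of depth $\ell$. Identify each node with the union of the leaves below it. The quantity
$$a(S)=H(O|VG_S)+H(O|VMG_S)$$
lies in $[0,\ell\eta]$, since $O$ is classical. Starting at the root, move to a child whenever this increases $a$ by more than $\eta$. Fewer than $\ell$ moves are possible. We thus reach an internal node $S^*$ all of whose children $S$ satisfy $a(S)-a(S^*)\le\eta$.

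### C. Measuring the Shares

We use successive measurements, as in the analysis of quantum Darwinism in [31]. Start with empty records $W$ and $W'$, and visit the children $S$ of $S^*$ in turn.

1. If some measurement of $G_S$, selected by $(V,W)$, has an outcome $X$ with $I(O;X|VW)>\eta$, perform it and append $X$ to $W$.
2. Otherwise, if some measurement selected by $(V,M,W,W')$ has $I(O;X|VMWW')>\eta$, perform it and append $X$ to $W'$.
3. Otherwise, stop.

Each measurement reduces $H(O|VW)+H(O|VMWW')\in[0,\ell\eta]$ by more than $\eta$. The procedure therefore stops at some child $S$, which is left unmeasured.

The systems $VWG_S$ are obtained by processing $VG_{S^*}$, because the measurements recorded in $W$ depend on neither $M$ nor $W'$. Likewise, $VMWW'G_S$ are obtained by processing $VMG_{S^*}$. Hence
$$I(O;W|VG_S)+I(O;WW'|VMG_S)\le a(S)-a(S^*)\le\eta. \tag{10}$$

Let $C$ stand for either $VW$ or $VMWW'$. Let $\rho_c$ and $\rho_{o,c}$ be the conditional states of $G_S$. Fix a value $o$. Given $C=c$, measure the projector onto the positive part of $\rho_{o,c}-\rho_c$. By the stopping rule and Pinsker's inequality,
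$$\sum_cp(o,c)\,\tfrac12\|\rho_{o,c}-\rho_c\|_1\le\sqrt\eta .$$
Summing over $o$, the state of $OCG_S$ is within trace distance $\nu\sqrt\eta$ of the state with the same conditional marginals in which $O$ and $G_S$ are independent given $C$. The AFW inequality gives
$$I(O;G_S|C)\le g_\nu(\nu\sqrt\eta). \tag{11}$$

By (9)–(11), the right-hand side of (8) is at most $\eta+2g_\nu(\nu\sqrt\eta)$ plus
$$f(VW)-f(VMWW')=I(MW';Y|VW)-I(MW';Z|VW).$$
None of the measurements that produce $V$, $W$, and $W'$ acts on $A_i$. Thus, given $(V,W)$, the pair $(M,W')$ labels an ensemble of inputs to one channel use. The last expression is therefore at most $C_{\text S}$, by Theorem 1. Letting $n\to\infty$ and $\epsilon\to0$ completes the proof. ∎

## IX. Summary and Discussion

We have replaced the all-or-nothing interception of [5] by the theft of an unknown set of shares. Degradable channels lose their entire threshold gain once half of the shares may be stolen. The channels of Theorem 4 owe all of their secrecy capacity to assistance, yet lose at most $\log(1/\lambda)$ bits as $d\to\infty$.

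### A. The Role of Monogamy

Monogamy does constrain these channels, as the converse rests on it. What it divides among the shares is the number of particles, and Bob's rate is the logarithm of that number. With $t$ particles, he can test whether his output is symmetric with them. The correct candidate always passes, and an independent one passes with probability about $1/(t+1)$.

Eve holds the conjugate state, which is almost uncorrelated even with all $T$ particles when $T\log d\ll d$. This is a high-dimensional form of the difference between parallel and antiparallel spins [32].

### B. Limitations and Open Problems

Our constructions use large dimensions that grow with $k$, and the bounds in Theorem 4 coincide only as $d\to\infty$. Theorem 7 shows that a fixed channel with classical outputs cannot keep a constant gain as $\lambda\to0$. We have not proved this for quantum outputs, since the variable $V$ would then be quantum and could not select the measurements. We also do not know whether the factor $\frac12$ in Theorem 5 can be improved for isometric channels with negligible unassisted capacity.

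## Appendix: Proof of Lemma 8

We combine position-based coding [33] with convex splitting [34], as in [3]. The leakage is bounded by pinching, as in [35]. Let $\omega_{BEG}$ be the output state and fix $\eta>0$. Put
$$N=\big\lceil2^{n(I(G;E)+\eta)}\big\rceil,\qquad r=\min_{|S|=s}I(G_S;B)-I(G;E)-3\eta,$$
and assume $r>0$.

*Code construction.* The message has $\lceil nr\rceil$ bits. For each message $m$ and each $j\in[N]$, Alice prepares a copy of $\varphi^{\otimes n}$. She keeps its input part and its purification, and distributes its shares. To send $m$, she chooses $j$ uniformly and transmits the input part of copy $(m,j)$.

*Error analysis.* Fix $S$ with $|S|=s$. The joint state of $B^n$ and Bob's part of the selected copy is $\omega_{BG_S}^{\otimes n}$. For every other copy, it is $(\omega_B\otimes\omega_{G_S})^{\otimes n}$. The quantum Stein lemma provides a test between these states with errors $\alpha_n\to0$ and $\beta_n\le2^{-n(I(G_S;B)-\eta)}$.

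Bob uses the square-root measurement formed from these tests. By the Hayashi–Nagaoka inequality, his error probability is at most
$$2\alpha_n+4\cdot2^{\lceil nr\rceil}N\beta_n\longrightarrow0 .$$

*Secrecy analysis.* Put $\rho=\omega_{EG}^{\otimes n}$ and $\sigma=(\omega_E\otimes\omega_G)^{\otimes n}$. Given $m$, consider $E^n$ together with all shares of the $N$ copies labeled by $m$. Let $\tau_j$ be their state given $j$, let $\tau$ be the average over $j$, and let $\theta$ be the product of the $N+1$ marginals.

All remaining copies are independent of these systems. Tensoring $\theta$ with their marginals gives a state that does not depend on $m$. Hence the leakage is at most $D(\tau\|\theta)$. By data processing,
$$D(\tau\|\theta)=\frac1N\sum_j\big[D(\tau_j\|\theta)-D(\tau_j\|\tau)\big]\le D(\rho\|\sigma)-D\Big(\rho\,\Big\|\,\frac{\rho+(N-1)\sigma}N\Big).$$

Let $\hat\rho$ be the pinching of $\rho$ by the spectral projectors of $\sigma$. Their number $v$ is polynomial in $n$, and $\rho\le v\hat\rho$. Work on the support of $\sigma$. By operator monotonicity of the logarithm,
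$$D(\tau\|\theta)\le\mathrm{Tr}\,\rho\Big[\log\Big(\sigma+\frac vN\hat\rho\Big)-\log\sigma\Big]=\mathrm{Tr}\,\hat\rho\log\Big(\mathbb 1+\frac vN\hat\rho\,\sigma^{-1}\Big).$$
The equality holds because the bracket commutes with $\sigma$.

For $0<a\le1$, we have $\ln(1+x)\le x^a/a$. Together with data processing for the Petz–Rényi divergence $D^{\mathrm P}_{1+a}$, this gives
$$D(\tau\|\theta)\le\frac{\log e}a\Big(\frac vN\Big)^a\,2^{\,anD^{\mathrm P}_{1+a}(\omega_{EG}\|\omega_E\otimes\omega_G)}.$$
For small $a$, the divergence in the exponent is below $I(G;E)+\eta$. The leakage therefore vanishes exponentially. Letting $\eta\to0$ proves the lemma. ∎
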